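# Accurate Semantic Recovery Forces Observation Recovery in Multi-Terminal Coding of Gaussian Mixtures with Independent Noises

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the semantic-aware multi-terminal model of Shi, Shao, Wu, Chen and Zhang, several agents observe a discrete label in Gaussian noise. The label is recovered under logarithmic loss and the observations under mean square error (MSE). From their outer bound, those authors conclude that accurate observations imply accurate semantics, but not conversely. We prove the converse implication for independent noises and find its exact order. Among all separate encoders whose logarithmic loss is within $\epsilon$ of the minimum, of any block length and rate, the largest minimum MSE left in the $i$-th observation is $\Theta\big(\epsilon\exp(\sqrt{2\gamma_i\ln(1/\epsilon)})\big)$ as $\epsilon\to0$. Here $\gamma_i$ is the inverse noise variance of agent $i$, and the constants depend only on the source. If the agents interact in public, $\gamma_i$ is replaced by $\sum_j\gamma_j$, up to a factor $\sqrt{\ln(1/\epsilon)}$. A secret key of rate $\epsilon$ changes neither statement. Consequently, the observation constraints become inactive at high semantic fidelity, where the gap between the earlier outer bound and the true sum rate is unbounded. The implication survives a common noise component, but it fails for two agents whose noises are large and strongly negatively correlated.

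**Index Terms.** Semantic information, multi-terminal source coding, CEO problem, Gaussian mixture, logarithmic loss.

## I. Introduction

One attraction of semantic communication is that a receiver might learn the meaning of the data without learning the data. A single encoder can arrange this by transmitting a sufficient statistic. When the data are spread over several agents, none of them can compute that statistic, and it is unclear whether the same separation is possible.

Liu et al. [2] modeled semantic compression as indirect source coding with two fidelity criteria, one on a hidden source and one on its observation. Shi et al. [1] extended this model to $L$ agents observing a Gaussian mixture. They showed that the observation constraints are always active in their outer bound on the sum rate [1, Cor. 2]. They interpreted this as an asymmetry of the coding problem: observation fidelity guarantees semantic fidelity, whereas no level of semantic fidelity guarantees observation fidelity.

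Most related results concern rates. Wagner and Anantharam [3] gave a general multi-terminal outer bound, and Courtade and Weissman [4] solved the Chief Executive Officer (CEO) problem under logarithmic loss. Wang and Gündüz [5] recently gave an optimal low-distortion scheme for Gaussian mixtures with one encoder. Closest in spirit to our question is the dichotomy of Han and Kobayashi [6], by which some functions of finite sources need the same rates as the sources themselves. Other functions are cheaper because of linear codes [7], [8]. On the privacy side, [9] protects the hidden source of a CEO problem from an eavesdropper on one link, and [10] proves that, when labels are uncertain, useful representations leak some attributes other than the label.

These results do not say what the decoder of a given code can reconstruct. A code can reveal almost all of a source in entropy and still leave a large distortion. For example, Schieler and Cuff [11] showed that a key of vanishing rate can hold an eavesdropper at maximal distortion. We therefore need a converse that applies to every code, including codes of excessive rate, and is uniform in the block length. Our contributions are as follows.

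a) We prove two single-letter inequalities between the source and a second sample from the decoder's posterior. The first holds for all interactive codes. The second holds for separate encoders of conditionally independent observations.

b) For Gaussian mixtures with independent noises, we determine the largest observation error compatible with a small excess semantic distortion $\epsilon$. The answer is exact up to constants for separate encoders, and up to a factor $\sqrt{\ln(1/\epsilon)}$ with interaction. The activeness threshold that is absent from the outer bound of [1] thus exists for the true rate-distortion function (RDF).

c) We give clipping codes that attain the lower bounds in b). We also extend the implication to noises with a common component, and construct block codes that defeat it for two large, strongly negatively correlated noises.

Section II formulates the problem. Section III treats general sources and Section IV treats Gaussian mixtures. Section V presents the codes and the results on correlated noises, and Section VI concludes. The longer proofs are in the appendices.

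Logarithms are natural, $\mathrm{KL}$ is relative entropy, $\mathbb E[Z;\mathcal A]=\mathbb E[Z1_{\mathcal A}]$, and $\lambda=\ln(1/\epsilon)$. The vector $\mathbf X$ without its $i$-th entry is $\mathbf X_{i^c}$. We write $a\lesssim b$ if $a\le Kb$ for all sufficiently small $\epsilon$, and $a\asymp b$ if also $b\lesssim a$. All constants, thresholds on $\epsilon$ and $o(\cdot)$ terms in the converse bounds depend only on the source distribution, never on the code.

## II. Problem Formulation

### A. Sources and Codes

Let $(S_n,\mathbf X_n)$, $n=1,\dots,k$, be i.i.d. copies of $(S,\mathbf X)$, where $\mathbf X=(X_1,\dots,X_L)$ and $L\ge2$. The label $S$ takes the values $\ell=1,\dots,M$ with probabilities $\omega_\ell>0$, where $M\ge2$. Agent $i$ observes $X_i^k$. The Gaussian mixture source of [1] is
$$\mathbf X=S\mathbf 1+\mathbf N,\qquad \mathbf N\sim\mathcal N(\mathbf 0,\mathbf K_X)\text{ independent of }S. \tag{1}$$

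**Definition 1.** The agents have private randomness and share a key $W$, uniform on a finite set $\mathcal W$. The key is independent of the source and unknown to the decoder, and its rate is $\kappa=\frac1k\ln|\mathcal W|$.

In an *interactive code*, the agents send finitely many finite-valued messages in a fixed order. Each message may depend on the sender's observations and randomness, the key, and all earlier messages. In a *separate code*, agent $i$ sends one message $C_i$ without seeing the other messages. In both cases the decoder receives the whole transcript $C$.

The codes of [1] are the deterministic separate codes with $\kappa=0$.

### B. Distortions

As in [1], semantic distortion is the symbol-wise logarithmic loss. Its infimum is $H(S|\mathbf X)$. With optimal decoders, the excess semantic distortion and the observation distortions are
$$\varepsilon(C)=\frac1k\sum_{n}H(S_n|C)-H(S|\mathbf X),\qquad D_i(C)=\frac1k\sum_n\mathbb E\,\mathrm{Var}(X_{i,n}|C).$$
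The RDF $R(D_S,\mathbf D_X)$ is the infimum of the sum rates of the codes of [1] with $\varepsilon(C)\le D_S-H(S|\mathbf X)$ and $D_i(C)\le D_{X_i}$ for all $i$.

**Definition 2.** $\Phi_i^{\rm sep}(\epsilon)$ is the supremum of $D_i(C)$ over all separate codes, of all block lengths and rates, with $\varepsilon(C)\le\epsilon$ and $\kappa\le\epsilon$. The same supremum over interactive codes is $\Phi_i^{\rm int}(\epsilon)$.

Semantic recovery forces observation recovery when these functions tend to zero with $\epsilon$.

## III. Single-Letter Inequalities for General Sources

### A. Exchange and Locality

Fix a code. Draw a *replica* $(\mathbf X'^k,W')$ from the conditional law of $(\mathbf X^k,W)$ given $C$, conditionally independently of everything else. Let $Q$ be an independent uniform time index, and write $S=S_Q$, $\mathbf X=\mathbf X_Q$, $\mathbf X'=\mathbf X'_Q$. The pair $(\mathbf X,\mathbf X')$ is exchangeable, and
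$$\mathbb E(X_i-X_i')^2=2D_i(C). \tag{2}$$

Let $\pi_{\mathbf x}=P_{S|\mathbf X=\mathbf x}$, and let
$$B(\mathbf x,\mathbf x')=-\ln\sum_\ell\sqrt{\pi_{\mathbf x}(\ell)\pi_{\mathbf x'}(\ell)}$$
be the Bhattacharyya distance between two posteriors. Relative entropy dominates the squared Hellinger distance, and $\mathbf X,\mathbf X'$ are i.i.d. given $(C,Q)$. Hence
$$\begin{aligned}\varepsilon(C)&=\mathbb E\,\mathrm{KL}(\pi_{\mathbf X}\|P_{S|C,Q})\ge\mathbb E\big\|\sqrt{\pi_{\mathbf X}}-\sqrt{P_{S|C,Q}}\big\|^2\\&\ge\tfrac12\mathbb E\big\|\sqrt{\pi_{\mathbf X}}-\sqrt{\pi_{\mathbf X'}}\big\|^2=\mathbb E\big[1-e^{-B(\mathbf X,\mathbf X')}\big].\end{aligned} \tag{3}$$

Fix an agent $i$, and exchange its observation between the two samples:
$$\mathbf Y=(X_i',\mathbf X_{i^c}),\qquad \mathbf Y'=(X_i,\mathbf X'_{i^c}).$$

**Theorem 1.** Let $\mathbf X$ have a positive density $p$ with respect to a product measure, and assume that the expectations below are finite.

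a) *(Exchange.)* Every interactive code satisfies
$$\mathbb E\ln\frac{p(\mathbf Y)p(\mathbf Y')}{p(\mathbf X)p(\mathbf X')}\le2\kappa. \tag{4}$$
If the observations are conditionally independent given $S$, this reads
$$\mathbb EB(\mathbf Y,\mathbf Y')\le\mathbb EB(\mathbf X,\mathbf X')+\kappa. \tag{5}$$

b) *(Locality.)* If the observations are conditionally independent given $S$, every separate code satisfies
$$I(X_i';\mathbf X_{i^c}|X_i)\le\mathbb E\,\mathrm{KL}\big(P_{S|X_i}(\cdot|X_i')\,\big\|\,P_{S|X_i}(\cdot|X_i)\big)+\kappa. \tag{6}$$

*Proof:* See Appendix A. ∎

To hide their data while conveying the label, the agents need errors that cancel in the posterior. Errors that cancel in $(\mathbf X,\mathbf X')$ add up in $(\mathbf Y,\mathbf Y')$, and (5) limits this. The proof uses the product structure of transcripts that underlies the cut-and-paste lemma of communication complexity [12]. Inequality (6) limits how far the errors in one agent's data can depend on what the other agents saw.

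### B. Finite Alphabets

**Corollary 1.** Let the observations be finite-valued and conditionally independent given $S$, with all transition probabilities positive. Suppose that distinct values of $X_i$ give distinct posteriors $P_{S|X_i}$. Then, for every interactive code, the decoder can reproduce $X_i^k$ with average symbol error probability at most $K(\varepsilon(C)+\kappa)$, where $K$ depends only on the source.

*Proof:* Put $a(\ell)=P(x_i|\ell)/P(x_i'|\ell)$ and $b(\ell)=P(\mathbf x_{i^c}|\ell)/P(\mathbf x'_{i^c}|\ell)$. If $B(\mathbf x,\mathbf x')=B(\mathbf y,\mathbf y')=0$, then $ab$ and $b/a$ are constant in $\ell$. Thus $a$ is constant and $x_i=x_i'$. By finiteness,
$$1\{x_i\ne x_i'\}\lesssim B(\mathbf x,\mathbf x')+B(\mathbf y,\mathbf y'),\qquad B\lesssim1-e^{-B}.$$
Let the decoder output the replica, and apply (3) and (5). ∎

## IV. Fundamental Limits with Gaussian Mixture Sources

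### A. The Largest Observation Error at a Given Semantic Fidelity

In this section the source is (1) with $\mathbf K_X=\mathrm{diag}\{\sigma_1^2,\dots,\sigma_L^2\}$. Put
$$\gamma_i=\sigma_i^{-2},\qquad \gamma=\sum_i\gamma_i,\qquad T=\sum_i\gamma_iX_i .$$
The statistic $T$ is sufficient for $S$. The residual $X_i-T/\gamma$ is independent of $T$ and has variance $\sigma_i^2-1/\gamma>0$. A joint encoder that describes only $T$ therefore attains any $\epsilon>0$ while leaving $D_i\ge\sigma_i^2-1/\gamma$. Our main result shows that distributed encoders cannot do this.

**Theorem 2.** For independent noises and every agent $i$, as $\epsilon\to0$,
$$\Phi_i^{\rm sep}(\epsilon)\asymp\epsilon\,e^{\sqrt{2\gamma_i\ln(1/\epsilon)}}, \tag{7}$$
$$\epsilon\,e^{\sqrt{2\gamma\ln(1/\epsilon)}}\lesssim\Phi_i^{\rm int}(\epsilon)\lesssim\sqrt{\ln(1/\epsilon)}\;\epsilon\,e^{\sqrt{2\gamma\ln(1/\epsilon)}}. \tag{8}$$
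Both lower bounds are attained by deterministic codes of block length one without a key.

*Proof:* See Appendix B for the upper bounds and Proposition 1 for the lower bounds. ∎

Both functions are $\epsilon^{1-o(1)}$. The correction comes from the tails of the mixture, where the label is almost certain and an observation error costs little logarithmic loss. A separate encoder can recognize only its own tail, whereas interacting agents can recognize the tail of $T$. By (7), long blocks do not let separate encoders imitate this coordination.

**Example 1.** Take the source of [1, Ex. 1], with $M=3$ and $\mathbf K_X=\mathrm{diag}\{0.75,0.5\}$. A joint encoder can keep $D_1\ge0.45$ and $D_2\ge0.2$ for every $\epsilon>0$. For separate encoders, the largest possible values have orders $\epsilon e^{\sqrt{8\lambda/3}}$ and $\epsilon e^{2\sqrt\lambda}$. With interaction, both exponents become $\sqrt{20\lambda/3}$.

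### B. Activeness of the Distortion Constraints

**Corollary 2.** Let the noises be independent and $D_S=H(S|\mathbf X)+\epsilon$.

a) There is a constant $K$ such that, for sufficiently small $\epsilon>0$,
$$R(D_S,\mathbf D_X)=R(D_S,\infty)\quad\text{whenever } D_{X_i}\ge K\epsilon e^{\sqrt{2\gamma_i\lambda}}\text{ for all }i.$$

b) If $\epsilon\ge\frac{(M-1)^2}{8}\big(\sum_i\gamma_i\sqrt{D_{X_i}}\big)^2$, then $R(D_S,\mathbf D_X)=R(\infty,\mathbf D_X)$.

c) For fixed positive $\mathbf D_X$, we have $R(D_S,\mathbf D_X)=\frac L2\lambda+O(\sqrt\lambda)$ as $\epsilon\to0$.

*Proof:* By (7), every code that meets $D_S$ also meets the constraints in a) under conditional-mean decoding.

For b), decode the label with $\pi_{\hat{\mathbf X}}$, where $\hat{\mathbf X}$ is the reconstruction. The posteriors form an exponential family with natural parameter $T$, and their variances are at most $(M-1)^2/4$. Hence
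$$\mathrm{KL}(\pi_{\mathbf X}\|\pi_{\hat{\mathbf X}})\le\frac{(M-1)^2}8\Big(\sum_i\gamma_i(X_i-\hat X_i)\Big)^2,$$
and Minkowski's inequality gives the claim.

For c), the sum rate is at least
$$\frac1kI(\mathbf X^k;C)\ge h(\mathbf X)-\frac12\sum_i\ln\big(2\pi eD_i(C)\big),$$
which is at least $\frac L2\lambda-O(\sqrt\lambda)$ by (7). Conversely, each agent can reach an MSE equal to a small multiple of $\epsilon$ at rate $\frac12\lambda+O(1)$. By the proof of b), this also meets $D_S$. ∎

**Remark 1.** By a), every positive $\mathbf D_X$ has a threshold $D_S^\star>H(S|\mathbf X)$ below which all observation constraints are inactive in the sense of [1, Def. 2]. The nonexistence of $D_S^\star$ in [1, Cor. 2] is therefore a property of that outer bound and not of the RDF. For $D_{X_i}\le\sigma_i^2$, that bound is at most $H(S)+\frac12\sum_i\ln(\sigma_i^2/D_{X_i})$, so by c) its gap to the RDF is unbounded.

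Questions about optimal rates, such as c), can also be approached through the CEO region of [4]. Theorem 2 goes further in that it constrains every code.

## V. Coding Schemes and the Role of Noise Correlation

### A. Clipping Codes

Fix a set $\mathcal J$ of agents containing $i$ and a level $x\ge M$. On the event
$$\mathcal A=\{X_j>x\text{ for all }j\in\mathcal J\},$$
agent $i$ replaces its observation by $x$. Every agent then sends a fine scalar quantization of its value. For $\mathcal J=\{i\}$ this is a separate code. For $\mathcal J=\{1,\dots,L\}$ it is an interactive code in which agent $i$ speaks last.

**Proposition 1.** For independent noises and small $\epsilon$, the level and the quantizers can be chosen so that $\varepsilon(C)\le\epsilon$ and $D_i(C)\gtrsim\epsilon e^{\sqrt{2\gamma_{\mathcal J}\lambda}}$, where $\gamma_{\mathcal J}=\sum_{j\in\mathcal J}\gamma_j$.

*Proof:* See Appendix C. ∎

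### B. Correlated Noises

The model (1) allows any positive definite $\mathbf K_X$. The next theorem shows that independence can be relaxed, but that some assumption on $\mathbf K_X$ is necessary.

**Theorem 3.** a) If $\mathbf K_X=\mathrm{diag}\{\sigma_1^2,\dots,\sigma_L^2\}+\tau\mathbf 1\mathbf 1^T$ with all $\sigma_j>0$ and $\tau>0$, then
$$\Phi_i^{\rm int}(\epsilon)\lesssim\epsilon e^{\sqrt{2\tilde\gamma\lambda}},\qquad\tilde\gamma=\mathbf 1^T\mathbf K_X^{-1}\mathbf 1 .$$

b) Let $L=2$, and let the noises have common variance $\sigma^2$ and correlation coefficient $-\rho$, where $\rho<1$ and
$$8\,\mathrm{Var}(S)<\sigma^2(5\rho-3). \tag{9}$$
For every $\epsilon>0$ there is a deterministic separate code without a key such that
$$\varepsilon(C)\le\epsilon,\qquad D_1(C),D_2(C)\ge\tfrac12\sigma^2(1+\rho)-\epsilon .$$

*Proof:* See Appendix D. ∎

The code in b) is a Körner–Marton code [7] applied to quantized observations. The value $\sigma^2(1+\rho)/2$ is the error left by the sufficient statistic $X_1+X_2$ alone. Thus the asymmetry described in [1] does hold under (9), for instance with a uniform binary label, $\sigma^2=2$ and $\rho=0.9$.

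## VI. Conclusion

For Gaussian mixtures with independent noises, every distributed code whose excess semantic distortion and key rate are at most $\epsilon$ reveals each observation to MSE at most $\epsilon^{1-o(1)}$. We found the exact order for separate encoders and showed that interaction strictly increases it. These are small-$\epsilon$ statements for a fixed source, and their constants are not uniform in $L$ or in the noise variances. The factor $\sqrt{\ln(1/\epsilon)}$ in (8) remains open, as does a full classification of the covariance matrices for which the implication holds.

## Appendix A: Proof of Theorem 1

*Part a).* The probability of a transcript $c$ factors as
$$\mathbb P\{C=c\,|\,\mathbf x^k,w\}=f_1(c|x_i^k,w)\,f_2(c|\mathbf x_{i^c}^k,w).$$
Here $f_1$ is the probability that agent $i$, when shown the prefixes of $c$, produces its own messages in $c$. The factor $f_2$ is the same probability for the other agents. For keys $u,w$ define
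$$Z_{uw}(c)=\int f_1(c|x_i^k,u)\,f_2(c|\mathbf x_{i^c}^k,w)\prod_np(\mathbf x_n)\,d\mathbf x^k .$$
This is the law of the transcript when agent $i$ is handed the key $u$ and the others are handed $w$. In particular, $\sum_cZ_{uw}(c)=1$.

Let
$$\Lambda=\prod_n\frac{p(\mathbf Y_n)p(\mathbf Y_n')}{p(\mathbf X_n)p(\mathbf X_n')}.$$
Multiplying the conditional density of $(\mathbf X^k,\mathbf X'^k)$ by $\Lambda$ replaces the two source densities by those of the exchanged samples. The integral then factors, and
$$\mathbb E[\Lambda\,|\,C,W,W']=\frac{Z_{W'W}(C)}{Z_{WW}(C)}\cdot\frac{Z_{WW'}(C)}{Z_{W'W'}(C)} .$$
Given $W=w$, the transcript has law $Z_{ww}$. The first ratio therefore has mean at most
$$\sum_u\mathbb E\frac{Z_{uW}(C)}{Z_{WW}(C)}\le|\mathcal W|,$$
and by symmetry so does the second. The Jensen and Cauchy–Schwarz inequalities give $\mathbb E\sqrt\Lambda\le|\mathcal W|$. Hence $\mathbb E\ln\Lambda\le2k\kappa$, which is (4).

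Under conditional independence,
$$B(\mathbf x,\mathbf x')=\tfrac12\ln\big(p(\mathbf x)p(\mathbf x')\big)-\ln\sum_\ell\omega_\ell\prod_j\sqrt{p(x_j|\ell)p(x_j'|\ell)} .$$
The last term is unchanged when $x_i$ and $x_i'$ are exchanged, so (4) is equivalent to (5).

*Part b).* Put $A=(X_i^k,W)$ and $A'=(X_i'^k,W')$. Generate $\tilde S^k$ by passing $X_i'^k$ through the memoryless channel $P_{S|X_i}$ with fresh randomness. Since $C_i$ is produced from $A$ and private randomness alone, $(A',C_i,\tilde S^k)$ has the same law as $(A,C_i,S^k)$. The other messages are independent of $(A,C_i)$ given $(S^k,W)$. Therefore
$$I(A';C|C_i)=I(A;C|C_i)\le I(A;S^k,W|C_i)\le I(A';\tilde S^k|C_i)+k\kappa. \tag{10}$$
It follows that
$$\begin{aligned}
I(A';\mathbf X_{i^c}^k|A,C_i)&\overset{(a)}\le I(A';C|A,C_i)\overset{(a)}=I(A';C|C_i)-I(A';A|C_i)\\
&\overset{(b)}\le I(A';\tilde S^k|C_i)-I(A;\tilde S^k|C_i)+k\kappa\\
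&\overset{(c)}=I(A';\tilde S^k|A,C_i)+k\kappa\\
&\overset{(d)}\le\sum_n\mathbb E\,\mathrm{KL}\big(P_{S|X_i}(\cdot|X_{i,n}')\,\|\,P_{S|X_i}(\cdot|X_{i,n})\big)+k\kappa .
\end{aligned}$$
Steps $(a)$ hold because $A'$ is independent of $(\mathbf X^k,W)$ given $C$. Steps $(b)$ and $(c)$ use (10) and the Markov chain $\tilde S^k-A'-(A,C_i)$. Step $(d)$ bounds mutual information by the divergence from the reference law $\prod_nP_{S|X_i}(\cdot|X_{i,n})$.

Given $(A,C_i)$, the vectors $\mathbf X_{i^c,n}$ are independent, with laws $P_{\mathbf X_{i^c}|X_i}(\cdot|X_{i,n})$. The left side of the chain is thus at least
$$\sum_nI(X_{i,n}';\mathbf X_{i^c,n}|X_{i,n})\ge kI(X_i';\mathbf X_{i^c}|X_i),$$
where the last step uses the independence of $Q$ and $\mathbf X$. ∎

## Appendix B: Proof of the Upper Bounds in Theorem 2

We first record two elementary lemmas. The exchange inequality then gives (8). For (7), we combine it with locality to show that the error in $X_i$ is nearly conditionally independent of the other observations, so that their errors cannot cancel it.

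### 1) Preliminaries

The posterior given $T=t$ is
$$\pi_t(\ell)=\omega_\ell e^{\ell t-\gamma\ell^2/2-\psi(t)},$$
where $\psi$ normalizes. In this parameter,
$$B(t,t')=\tfrac12\psi(t)+\tfrac12\psi(t')-\psi\big(\tfrac{t+t'}2\big).$$
Let $d(t,t')$ be the distance from $0$ to the segment joining $t$ and $t'$, and put
$$g(t,t')=\min\{1,(t-t')^2\}\,e^{-d(t,t')} .$$

**Lemma 1.** For any fixed $\gamma>0$, $B(t,t')$ does not decrease when the segment is enlarged, and
$$g(t,t')\lesssim1-e^{-B(t,t')}\le B(t,t')\le M|t-t'|,$$
$$\mathrm{KL}(\pi_{t'}\|\pi_t)\lesssim\min\{|t-t'|,(t-t')^2\}\,e^{-d(t,t')} .$$

*Proof:* Monotonicity follows from the convexity of $\psi$, and the linear bound from $1\le\psi'\le M$.

The function $\psi''(t)$ is the variance of $\pi_t$. As $t\to\pm\infty$, $\pi_t$ concentrates on an extreme label. The neighboring label has mass of order $e^{-|t|}$, and the other masses are smaller. Hence $\psi''(t)\asymp e^{-|t|}$ on $\mathbb R$.

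Take a subsegment of length $u=\min\{1,|t-t'|\}$ that contains the point of the segment nearest to $0$. By monotonicity, $B(t,t')$ is at least $u^2/8$ times the minimum of $\psi''$ on this subsegment. So $B\gtrsim g$, and since $g\le1$, also $1-e^{-B}\gtrsim g$. The last bound follows from $\mathrm{KL}(\pi_{t'}\|\pi_t)=\int_{t'}^t(t-s)\psi''(s)\,ds$. ∎

**Lemma 2.** If $\mathbb Ee^{Z^2/a}\le e$, $0\le G\le1$ and $\mathbb EG\le u\le1$, then
$$\mathbb E[GZ^2]\le au\ln(e/u),\qquad \mathbb E[G|Z|]\le u\sqrt{a\ln(e/u)} .$$

*Proof:* Jensen's inequality under the law weighted by $G$ gives $\mathbb E[GZ^2]\le a\,\mathbb EG\,\ln(e/\mathbb EG)$, and $u\ln(e/u)$ increases on $(0,1]$. The second bound follows by Cauchy–Schwarz. ∎

Fix a code with $\varepsilon(C)\le\epsilon$ and $\kappa\le\epsilon$. Put
$$U=\gamma_iX_i,\qquad V=T-U,\qquad\Delta=U-U',$$
where primes refer to the replica. By (2), it suffices to bound $\mathbb E\Delta^2$. Both $\Delta$ and $T-T'$ are differences of variables with fixed sub-Gaussian marginals, so Lemma 2 applies to them with a constant independent of the code.

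Let $G=1-e^{-B(T,T')}$. By (3) and Lemma 1,
$$\mathbb Eg(T,T')\lesssim\mathbb EG\le\epsilon. \tag{11}$$
Since $e^{-B}\le1/(1+B)$, we have $B(T,T')\le(1+M|T-T'|)G$. Lemma 2 then gives $\mathbb EB(T,T')\lesssim\epsilon\sqrt\lambda$. The exchanged samples have statistics $T-\Delta$ and $T'+\Delta$. Hence (5) yields
$$\mathbb EB^*\lesssim\epsilon\sqrt\lambda,\qquad B^*=\max\{B(T,T'),\,B(T-\Delta,T'+\Delta)\}. \tag{12}$$
The two segments in (12) have the same midpoint $(T+T')/2$. The longer one contains all four endpoints, so its length is at least $|\Delta|$, and
$$g(T,T-\Delta)\lesssim B^*. \tag{13}$$

### 2) Interactive codes

Let $b=\sqrt{2\gamma\lambda}+\gamma M$. Each of $|T|,|T'|,|U|,|U'|$ exceeds $b$ with probability at most $\epsilon$. By Lemma 2, these events contribute $O(\epsilon\lambda)$ to $\mathbb E\Delta^2$.

Outside these events, $|\Delta|\le2b$ and the midpoint lies in $[-b,b]$. The longer segment is then within distance $b-|\Delta|/2$ of the origin, so
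$$B^*\gtrsim\min\{1,\Delta^2\}\,e^{|\Delta|/2-b}\gtrsim\Delta^2e^{-b}.$$
By (12), $\mathbb E\Delta^2\lesssim\epsilon\sqrt\lambda\,e^b+\epsilon\lambda$. This proves the upper bound in (8).

### 3) Separate codes

Now put
$$\theta=\sqrt{2\gamma_i\lambda},\quad b=\theta+\gamma_iM,\quad\mathcal E=\{|U|,|U'|\le b\},\quad F=\Delta^21_{\mathcal E},\quad\delta=\mathbb EF .$$
Since $\mathbb P(\mathcal E^c)\le2\epsilon$, Lemma 2 gives $\mathbb E\Delta^2\le\delta+O(\epsilon\lambda)$. We must show that $\delta\lesssim\epsilon e^\theta$, and we may assume that $\delta\ge\epsilon e^\theta$.

Let $J=I(U';V|U)$. Choose a constant $a$ with $\mathbb E[e^{V^2/a}|S=\ell]\le e$ for all $\ell$. As $U-S-V$ is a Markov chain, $\mathbb P\{|V|>r\,|\,U\}\le e^{1-r^2/a}$ for every $r>0$.

Let $w=w(U,U')\in[0,1]$. Apply the inequality $\mathbb E_P\xi\le\mathrm{KL}(P\|P')+\ln\mathbb E_{P'}e^\xi$ with
$$P=P_{V|U,U'},\qquad P'=P_{V|U},\qquad\xi=\frac{wr^2}{2a}1\{|V|>r\}.$$
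Using $e^{wx}-1\le we^x$ for $x\ge0$ and averaging, we get
$$\mathbb E[w;|V|>r]\le\frac{2a}{r^2}\Big(J+3e^{-r^2/(2a)}\,\mathbb Ew\Big). \tag{14}$$

*Step 1: $J$ is negligible.* The local posterior $P_{S|X_i}$ is the family of Lemma 1, with $\gamma_i$ in place of $\gamma$ and parameter $U$. By (6),
$$J\lesssim\epsilon+\mathbb E\big[(1+|\Delta|)\,g(U,U')\big]<\infty .$$
By Lemma 2, $\mathcal E^c$ contributes $O(\epsilon\sqrt\lambda)$ to this expectation. On $\mathcal E$ we have $1+|\Delta|\lesssim\sqrt\lambda$, and there are two cases.

- If $|V|\le\theta/2$, translating the segment by $V$ gives $g(U,U')\le e^{\theta/2}g(T,T-\Delta)$. We apply (13) and (12).
- If $|V|>\theta/2$, we use $g(U,U')\le\min\{1,F\}$ and apply (14) with $w=\min\{1,F\}$ and $r=\theta/2$.

Together these give
$$J\lesssim\lambda\epsilon e^{\theta/2}+\lambda^{-1/2}\big(J+e^{-\theta^2/(8a)}\delta\big).$$
For small $\epsilon$, the term in $J$ on the right can be absorbed on the left. Since $\epsilon\le\delta e^{-\theta}$, we conclude that
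$$\lambda J=o(\delta). \tag{15}$$

*Step 2: at least half of the error occurs where $V$ is bounded.* From now on let $r=4\sqrt a$. Taking $w=F/(4b^2)$ in (14) gives
$$\mathbb E[F;|V|>r]\le\tfrac18(4b^2J+3\delta).$$
By (15), for small $\epsilon$,
$$\mathbb E[F;|V|\le r]\ge\delta/2. \tag{16}$$

*Step 3: a pointwise inequality.* Let $f$ be the projection of $\mathbb R$ onto $[-r-1,r+1]$, and let $\phi=\Delta\max\{1,|\Delta|\}1_{\mathcal E}$. We claim that
$$F\,1\{|V|\le r\}+2\phi\,\big(f(V)-f(V')\big)\lesssim e^\theta g(T,T'). \tag{17}$$
The left side is zero outside $\mathcal E$ and when $\Delta=0$. Both sides are unchanged when $U,U',V,V'$ all change sign. We may therefore work on $\mathcal E$ with $\Delta>0$.

Suppose first that $V'-V\ge\Delta/2$. Then the second term on the left is nonpositive. If also $|V|\le r$, then $f(V')-f(V)\ge\frac12\min\{1,\Delta\}$, so the second term is at most $-\Delta^2$. In either case the left side is nonpositive.

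Suppose next that $V'-V<\Delta/2$, and put $z=T-T'=\Delta+V-V'$. Then $z>\Delta/2$ and $|V-V'|\le z$. The left side of (17) is at most
$$\Delta^2+2\Delta(1+\Delta)\min\{z,2r+2\}\lesssim(1+\Delta)^2\min\{1,z^2\}. \tag{18}$$
Moreover, it vanishes unless $V_s=(1-s)V+sV'$ lies in $[-r-1,r+1]$ for some $s\in[0,1]$. For such an $s$, and with $\beta=b+r+1-\Delta/2>0$,
$$T'=U+V_s-s\Delta-(1-s)z\le\beta,$$
$$T=U'+V_s+(1-s)\Delta+sz\ge-\beta .$$
Since $T'<T$, this gives $d(T,T')\le\beta$. Therefore
$$e^\theta g(T,T')\gtrsim e^{\Delta/2}\min\{1,z^2\},$$
which dominates (18) up to a constant. This proves (17).

*Step 4: the other agents cannot cancel the error.* Swapping the two samples changes the sign of $\phi$. By exchangeability,
$$\mathbb E[\phi(f(V)-f(V'))]=2\,\mathbb E[\phi f(V)].$$
The function $\bar f(u)=\mathbb E[f(V)|U=u]$ is nondecreasing, because $\mathbb E[f(V)|S=\ell]$ increases with $\ell$ and the local posterior increases stochastically with $u$. Hence
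$$\mathbb E[\phi\bar f(U)]=\tfrac12\mathbb E\big[\phi\,(\bar f(U)-\bar f(U'))\big]\ge0 .$$
Apply Pinsker's inequality given $(U,U')$, then Cauchy–Schwarz and (15):
$$\big|\mathbb E[\phi\,(f(V)-\bar f(U))]\big|\le(r+1)\sqrt{2J\,\mathbb E\phi^2}\lesssim\sqrt{\lambda J\delta}=o(\delta).$$
Thus the second term on the left of (17) has mean at least $-o(\delta)$. Taking expectations in (17) and using (16) and (11), we obtain
$$\delta/2-o(\delta)\lesssim\epsilon e^\theta .$$
This proves the upper bound in (7). ∎

## Appendix C: Proof of Proposition 1

Let $\tilde{\mathbf X}$ be the clipped vector before quantization, and let $\tilde T$ be its statistic. Put $\mu(x)=\mathbb E[(X_i-x)^2;\mathcal A]$. Gaussian tail estimates give
$$\ln\mu(x)=-\gamma_{\mathcal J}x^2/2+O(x)\quad\text{as }x\to\infty. \tag{19}$$

On $\mathcal A$ we have $T\ge\tilde T\ge\gamma_{\mathcal J}x+\sum_{j\notin\mathcal J}\gamma_jX_j$. By Lemma 1 and conditional independence given $S$, there is a constant $K$ such that
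$$\begin{aligned}H(S|\tilde{\mathbf X})-H(S|\mathbf X)&\le\mathbb E\,\mathrm{KL}(\pi_T\|\pi_{\tilde T})\\&\le Ke^{-\gamma_{\mathcal J}x}\mu(x).\end{aligned}$$
Choose $x$ so that the right side equals $\epsilon/2$. By (19), $\gamma_{\mathcal J}x=\sqrt{2\gamma_{\mathcal J}\lambda}+O(1)$, and hence
$$\mu(x)\asymp\epsilon e^{\sqrt{2\gamma_{\mathcal J}\lambda}} .$$

Given $S$, $\mathbf X_{i^c}$ and $\mathcal A$, the overshoot $X_i-x$ has a nonincreasing density on $(0,\infty)$, because $x\ge M$. Such a law is a mixture of uniform laws on intervals $(0,z)$, so its squared mean is at most $3/4$ of its second moment. Therefore
$$\mathbb E\,\mathrm{Var}(X_i|\tilde{\mathbf X})\ge\mathbb E\,\mathrm{Var}(X_i|\tilde{\mathbf X},S)\ge\mu(x)/4 .$$

Finally, quantize each entry of $\tilde{\mathbf X}$ with nested finite partitions that generate the Borel sets and have $x$ as a cell boundary. In the interactive case, agent $i$ can then determine from the earlier messages whether $\mathcal A$ occurred. Quantization cannot decrease the MSE, and $H(S|C)\to H(S|\tilde{\mathbf X})$ by martingale convergence. Sufficiently fine partitions give $\varepsilon(C)\le\epsilon$. ∎

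## Appendix D: Proof of Theorem 3

*Part a).* Write $X_j=Z+N_j'$, where $Z=S+N_0$ and $N_0,N_1',\dots,N_L'$ are independent Gaussians with variances $\tau,\sigma_1^2,\dots,\sigma_L^2$. Define $\gamma_j,\gamma,T,\Delta$ as before. Then
$$p(\mathbf x)=e^{\Psi(\sum_j\gamma_jx_j)}\prod_j\mathcal N(x_j;0,\sigma_j^2),\qquad\Psi(t)=\ln\mathbb Ee^{tZ-\gamma Z^2/2}.$$
Given $(S,T)$, the variable $Z$ is Gaussian with mean $(S+\tau T)/(1+\tau\gamma)$ and variance $\tau/(1+\tau\gamma)$. So $\Psi''(t)=\mathrm{Var}(Z|T=t)$ lies between two positive constants. Inequality (4) states that
$$\mathbb E[\Psi(T-\Delta)+\Psi(T'+\Delta)]\le\mathbb E[\Psi(T)+\Psi(T')]+2\kappa .$$
Subtracting $2\,\mathbb E\Psi(\frac{T+T'}2)$ from both sides gives $\mathbb E(T-T'-2\Delta)^2\lesssim\mathbb E(T-T')^2+\epsilon$. Hence
$$\mathbb E\Delta^2\lesssim\mathbb E(T-T')^2+\epsilon. \tag{20}$$

The posterior of $S$ is the family of Lemma 1, with $\tilde\gamma=\gamma/(1+\tau\gamma)$ in place of $\gamma$ and parameter $T_0=T/(1+\tau\gamma)$. Given $S$, this parameter has law $\mathcal N(\tilde\gamma S,\tilde\gamma)$.

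Let $b=\sqrt{2\tilde\gamma\lambda}+\tilde\gamma M$. If $|T_0|,|T_0'|\le b$, then $d(T_0,T_0')\le b-|T_0-T_0'|/2$, and so $(T_0-T_0')^2\lesssim e^bg(T_0,T_0')$. The complementary event has probability at most $2\epsilon$. By (3) and Lemmas 1 and 2,
$$\mathbb E(T_0-T_0')^2\lesssim\epsilon e^b+\epsilon\lambda .$$
Substituting this into (20) proves a).

*Part b).* We use two standard facts. Let $(A_n,E_n)$ be i.i.d. and finite-valued, with $A_n\in\mathbb F_q$. Let $\mathbf P$ be a uniform $m\times k$ matrix over $\mathbb F_q$, with $\frac mk\ln q\to R_0$ as $k\to\infty$.

- (F1) If $R_0>H(A)$, then $A^k$ can be decoded from $(\mathbf P,\mathbf PA^k)$ with vanishing error probability [7].
- (F2) If $R_0<H(A|E)$, the law of $(\mathbf PA^k,E^k)$ approaches the product of the uniform law and the law of $E^k$, in total variation averaged over $\mathbf P$ [13].

Put $X_+=X_1+X_2$ and $X_-=(X_1-X_2)/2$. Then $X_-\sim\mathcal N(0,v)$ with $v=\sigma^2(1+\rho)/2$, and $X_-$ is independent of $(S,X_+)$. Condition (9) says that $\mathrm{Var}(X_+)<v$. Consequently,
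$$h(X_1,X_2)=h(X_+)+\tfrac12\ln(2\pi ev)>2h(X_+). \tag{21}$$

Let $A_j=\lfloor X_j/\eta\rfloor$ and $\Sigma=A_1+A_2$. Then $H(A_1,A_2)\ge h(X_1,X_2)-2\ln\eta$. With $\Theta$ independent and uniform on $[0,1]$, we have $H(\Sigma)+\ln\eta=h(\eta(\Sigma+\Theta))$, and $\eta(\Sigma+\Theta)$ is within $2\eta$ of $X_+$. Differential entropy is upper semicontinuous under $L^2$ convergence, so
$$H(\Sigma)\le h(X_+)-\ln\eta+o(1)\quad\text{as }\eta\to0 .$$
By (21) and Lemma 1, a sufficiently small $\eta$ gives
$$H(\Sigma)<H(A_1|\Sigma),\qquad H(S|\Sigma)<H(S|\mathbf X)+\epsilon/2. \tag{22}$$
All these entropies are finite. Hence (22) also holds for the residues $\bar A_1,\bar A_2,\bar\Sigma$ modulo a sufficiently large prime $q$.

Interchanging $X_1$ and $X_2$ preserves the source law, fixes $(X_+,\bar\Sigma)$, and changes the sign of $X_-$. Thus $\mathbb E[X_-|X_+,\bar\Sigma]=0$, and
$$\mathbb E\,\mathrm{Var}(X_j|\bar\Sigma)\ge v,\qquad j=1,2. \tag{23}$$

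Choose $R_0$ strictly between $H(\bar\Sigma)$ and $H(\bar A_1|\bar\Sigma)$, and let agent $j$ send $C_j=\mathbf P\bar A_j^k$. By (F1), the decoder recovers $\bar\Sigma^k$ from $C_1+C_2$ with vanishing error probability.

For each $n$, apply (F2) to the $k-1$ positions other than $n$. It shows that $(C_1,\bar\Sigma^k,\mathbf X_n)$ is close in total variation to an ideal law, under which $C_1$ is uniform and independent of $(\bar\Sigma^k,\mathbf X_n)$. The bound on the mean distance is the same for all $n$. We can therefore fix matrices for which both the decoding error probability and the distance averaged over $n$ tend to zero.

Fano's inequality and (22) give $\varepsilon(C)\le\epsilon$ for large $k$. The transcript is a function of $(C_1,\bar\Sigma^k)$, since $C_2=\mathbf P\bar\Sigma^k-C_1$. Under the ideal law, the minimum MSE of $X_{j,n}$ given this pair is the left side of (23).

For $X_{j,n}$ clipped to $[-t,t]$, the minimum MSEs under the actual and ideal laws differ by at most $4t^2$ times their total variation distance. Clipping does not increase conditional variance. Letting $k\to\infty$ and then $t\to\infty$ yields $\liminf_kD_j(C)\ge v$ for $j=1,2$. ∎
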